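\documentclass[onecolumn,aps,nofootinbib,tightenlines,notitlepage,11pt,pra]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{\Large Smoothing with all small marginals fixed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Partial smoothing keeps the marginal of a state on a reference system fixed. For $n$ copies of a finite-dimensional bipartite state, we ask what happens if the joint marginal of the whole reference with any $m$ of the other $n$ systems is fixed too. This interpolates between partial smoothing ($m=0$) and no smoothing ($m=n$). For classical distributions and a fixed smoothing radius, we determine the resulting max-information and conditional min-entropy up to $O(\sqrt n)$, uniformly in $1\le m\le n$. The max-information follows a single-letter curve in $m/n$, which runs from the capacity of the underlying channel to its zero-error simulation cost. For quantum states of full rank, the rate is the entanglement-assisted capacity whenever $1\le m=o(n)$. It is larger when $m$ is linear in $n$, unless that capacity already equals the unsmoothed max-information. The rank assumption cannot simply be dropped. These results give reverse Shannon theorems, for classical channels and for quantum channels with full-rank Choi operator, in which any $m$ outputs are exactly correct on every input.
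\end{abstract}

\maketitle

\section{Introduction}

Smoothing replaces a state by a nearby one with better worst-case behaviour. It is the step that turns one-shot information measures into von Neumann entropies in the i.i.d.\ limit~\cite{renner,tcr}. Anshu, Berta, Jain and Tomamichel~\cite{abjt} showed that the nearby state can be required to have the original marginal on a reference system, at no cost in the first-order asymptotics. They also suggested fixing further marginals in multipartite problems.

We ask how many marginals can be fixed before smoothing stops working. We require the smoothed version of $\rho_{AB}^{\otimes n}$ to be exactly correct on $A^n$ together with any $m$ of the systems $B_1,\dots,B_n$. An observer who holds the reference and $m$ of these systems then cannot detect the smoothing at all, even by conditioning on a rare event. The answer depends on the channel $\cN$ from $A$ to $B$ that is associated with $\rho_{AB}$. We prove the following, for a fixed smoothing radius.
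\begin{itemize}
\item For classical distributions, the max-information is $nR(m/n)+O(\sqrt n)$ for all $1\le m\le n$. The function $R$ is a single-letter concave program with a fidelity constraint. For $1\ll m\ll n$ the expansion reads $nC+\sqrt{2Vmn}+o(\sqrt{mn})$, where $C$ is the capacity and $V$ the largest dispersion of the channel. There is a similar formula for the conditional min-entropy.
\item For quantum states of full rank, the rate is the entanglement-assisted capacity $C$ for all $1\le m=o(n)$. If the dispersion is positive and $1\ll m\ll n$, we determine the excess over $nC$ up to a factor of order $\sqrt{\log(n/m)}$. For Weyl channels we find the whole curve. For extreme channels, $m=1$ already rules out all smoothing.
\item The classical, full-rank and Weyl bounds also hold for the communication cost of simulating $\cN^{\otimes n}$ with small overall error and with no error on any $m$ outputs.
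\end{itemize}

The two ends of the last statement are known. Approximate simulation costs the capacity~\cite{bsst,bdhsw,bcr}, and exact simulation of a classical channel costs its max-information~\cite{clmw} (see~\cite{fwtb} for quantum channels with non-signalling assistance). Constraints with $m=1$ have recently been studied for entanglement measures, by Parentin and Ganardi for states~\cite{pg} and by Lami et al.\ for channels~\cite{lami}. For unbiased bits, the scale $\sqrt{mn}$ is familiar. The Hamming weight of $m$-wise independent bits must sometimes deviate from its mean by this order~\cite{tiet}, and need not deviate by more~\cite{bazzi,bhlv}. As in that literature~\cite{bgp}, we use the duality between marginal constraints and low-degree polynomials. Our main technical step is Lem.~\ref{lem:cut}. It removes the tail of a sum of arbitrary finitely valued independent variables without changing any $m$-fold marginal, at a threshold that matches our converse.

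Section~\ref{sec:def} contains the definitions and two elementary obstructions to smoothing. Section~\ref{sec:rel} gives the asymptotic expansions, first for distributions and then for quantum states. Section~\ref{sec:op} constructs the simulation protocols.

\section{Definitions and basic properties}\label{sec:def}

\subsection{Notation}

All systems are finite-dimensional and all logarithms are natural. For $S\subseteq\{1,\dots,n\}$ we write $B_S$ for the systems $B_i$ with $i\in S$. The max-divergence is $D_{\max}(\rho\|\sigma):=\log\inf\{\lambda:\rho\le\lambda\sigma\}$. A channel $\cN$ from $A$ to $B$ has the Choi operator $J=\sum_{i,j}|i\rangle\langle j|\otimes\cN(|i\rangle\langle j|)$. Its max-information and its entanglement-assisted capacity are
\begin{align}
I_{\max}(\cN)&:=\log\min\{\tr\Sigma_B: J\le 1_A\otimes\Sigma_B\},\\
C(\cN)&:=\max_{\phi_A}I(A;B)_\tau\quad\text{with}\quad\tau_{AB}=\phi_A^{1/2}J\phi_A^{1/2},\label{eq:cap}
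\end{align}
where $\phi_A$ ranges over states. For a classical channel $W$ these are $\log\sum_y\max_xW(y|x)$ and the Shannon capacity.

A function of $n$ variables has \emph{degree at most $m$} if it is a sum of functions of at most $m$ variables each. Two measures have the same $m$-fold marginals if and only if they agree on all such functions. We abbreviate
\begin{align}
\kappa:=m\log\frac{en}{m}.
\end{align}
For $1\le m\le n$ we have $\max\{m,\log(en)\}\le\kappa\le n$, and there are at most $e^\kappa$ sets $S$ with $|S|\le m$. Constants in $O(\cdot)$ may depend on the single-copy state or channel and on the smoothing radius. They never depend on $n$ or $m$.

\subsection{Smooth measures with many fixed marginals}

\begin{definition}
Let $\rho_{AB^n}$ be a state, $0\le m\le n$ and $\eps\in(0,1]$. We define
\begin{align}
I_{\max}^{\eps,m}(\dot A;B^n)_\rho&:=\min_{\tilde\rho,\sigma}D_{\max}(\tilde\rho_{AB^n}\|\rho_A\otimes\sigma_{B^n}),\\
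H_{\min}^{\eps,m}(B^n|\dot A)_\rho&:=-\min_{\tilde\rho}D_{\max}(\tilde\rho_{AB^n}\|\rho_A\otimes1_{B^n}).
\end{align}
Here $\sigma$ is any state, and $\tilde\rho$ is a state with
\begin{align}
\tfrac12\|\tilde\rho-\rho\|_1\le\eps\qquad\text{and}\qquad\tilde\rho_{AB_S}=\rho_{AB_S}\quad\text{for all }|S|\le m.
\end{align}
For $\rho_{AB}^{\otimes n}$, with $A^n$ as the reference, we denote these quantities by $I^\eps_{n,m}(\rho)$ and $H^\eps_{n,m}(\rho)$.
\end{definition}

For $m=0$ the first quantity is the partially smoothed max-information of~\cite{abjt}, whose i.i.d.\ rate is $I(A;B)_\rho$ when $\eps<1$. For $m=n$ it is the unsmoothed max-information. Our converse bounds do not use the distance constraint, and our constructions work for every $\eps>0$. All results therefore hold for the purified distance as well.

We restrict $A$ to the support of $\rho_A$. Then $J=\rho_A^{-1/2}\rho_{AB}\rho_A^{-1/2}$ is the Choi operator of a channel $\cN$, which we call the channel of $\rho$. The same correspondence identifies the states that obey the marginal constraints for $\rho^{\otimes n}$ with the channels $\tilde\cN$ from $A^n$ to $B^n$ that satisfy
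\begin{align}
\tr_{B_{S^c}}\circ\,\tilde\cN=\tr_{B_{S^c}}\circ\,\cN^{\otimes n}\qquad\text{for all }|S|\le m.
\end{align}
We call such channels \emph{$m$-exact}. Thus $I^\eps_{n,m}(\rho)$ is the least $I_{\max}(\tilde\cN)$ over the $m$-exact channels whose state meets the distance constraint. That constraint holds whenever $\frac12\|\tilde\cN-\cN^{\otimes n}\|_\diamond\le\eps$.

\subsection{Basic properties}

Already for $m=1$ the rate is at least the capacity, whatever the marginal $\rho_A$.

\begin{lemma}\label{lem:linear}
For every channel $\cN$, every $1\le m\le n$ and every $m$-exact $\tilde\cN$,
\begin{align}
I_{\max}(\tilde\cN)\ge(m-1)I_{\max}(\cN)+(n-m+1)C(\cN)\ge nC(\cN).
\end{align}
\end{lemma}

\begin{proof}
Let the Choi operator of $\tilde\cN$ satisfy $\tilde J\le1\otimes\Sigma$, and put $\lambda=e^{I_{\max}(\cN)}$. By semidefinite duality there is $Y_{AB}\ge0$ with $Y_B\le1$ and $\tr JY=\lambda$. By $m$-exactness,
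\begin{align}
J':=\lambda^{-(m-1)}\tr_{A^{m-1}B^{m-1}}\big[(Y^{\otimes(m-1)}\otimes1)\tilde J\big]
\end{align}
is the Choi operator of a $1$-exact channel on the remaining $k=n-m+1$ systems. It satisfies $J'\le1\otimes\Sigma'$ with $\tr\Sigma'\le\lambda^{-(m-1)}\tr\Sigma$. Conjugate $J'$ with $(\phi^{1/2})^{\otimes k}$, where $\phi$ is optimal in Eq.~\eqref{eq:cap}. In the resulting state the $A_i$ are independent, so
\begin{align}
\log\tr\Sigma'\ge I(A^k;B^k)\ge\sum_iI(A_i;B_i)=kC(\cN).
\end{align}
This gives the first inequality. The second is $I_{\max}(\cN)\ge C(\cN)$.
\end{proof}

For some quantum channels there is no room to smooth at all.

\begin{lemma}\label{lem:extreme}
If $\cN$ is an extreme point of the set of channels, then $\cN^{\otimes n}$ is the only $1$-exact channel. Hence $I^\eps_{n,m}(\rho)=nI_{\max}(\cN)$ for all $m\ge1$.
\end{lemma}

\begin{proof}
By Choi's criterion~\cite{choi}, $\cN$ has Kraus operators whose pairwise products are linearly independent. Their $n$-fold tensor products $K_j$ inherit this property, so the $K_k^\dagger K_j$ are linearly independent. The Choi operator of a $1$-exact channel is supported on $(\operatorname{supp}J)^{\otimes n}$. The channel therefore has the form $\sum_{j,k}c_{jk}K_j(\cdot)K_k^\dagger$, and trace preservation forces $c_{jk}=\delta_{jk}$. Finally, $I_{\max}$ is additive, since primal and dual feasible points tensorize.
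\end{proof}

An example is amplitude damping with damping probability $1/2$. It has $C=\log2$ and $I_{\max}=2\log(1+1/\sqrt2)>\log2$.

\section{Relation to single-letter measures}\label{sec:rel}

\subsection{Classical setting}

Let $P_{XY}(x,y)=P_X(x)W(y|x)$, where both marginals have full support, and write $W_x=W(\cdot|x)$. Dephasing preserves all constraints, so the smoothing can be restricted to classical channels.

We consider pairs $(U,Z)$ of non-negative functions on $\Omega:=\{(x,y):W(y|x)>0\}$ whose sum $\Gamma=U+Z$ is a probability distribution. Their cost is
\begin{align}
\cost(U,Z):=2\sum_xU_X(x)\beta_x+\sum_{x,y}Z(x,y),\qquad
\beta_x:=1-\Big(\sum_y\sqrt{U(y|x)W(y|x)}\Big)^2.
\end{align}
The cost is convex, because $U_X(x)(1-\beta_x)=(\sum_y\sqrt{U(x,y)W(y|x)})^2$ is concave in $U$. It will measure the degree of a non-negative polynomial that reweights $W^{\times n}$. Tilting one output from $W_x$ to $U(\cdot|x)$ uses $2\beta_x$ units of degree, and pinning an output to a given value uses one unit.

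\begin{definition}
For $\alpha\in[0,1]$ we set
\begin{align}
R(\alpha)&:=\max_{\cost(U,Z)\le\alpha}\ \sum_{x,y}\Gamma(x,y)\log\frac{W(y|x)}{\Gamma_Y(y)},\label{eq:R}\\
G(\alpha)&:=\min_{\cost(U,Z)\le\alpha}\ \sum_{x,y}\Gamma(x,y)\log\frac1{W(y|x)}.
\end{align}
\end{definition}

Let $C$ be the capacity of $W$ and $Q^*$ its capacity-achieving output distribution. Let $v_x$ be the variance of $\log(W_x/Q^*)$ under $W_x$. We write $V$ for the maximum of $\sum_xp(x)v_x$ over the capacity-achieving input distributions $p$.

\begin{theorem}\label{thm:classical}
Let $P_{XY}$ be as above and $\eps\in(0,1]$. Then, uniformly in $1\le m\le n$,
\begin{align}
I^\eps_{n,m}(P)&=nR(m/n)+O(\sqrt n),\label{eq:main}\\
H^\eps_{n,m}(P)&=nG(m/n)+O(\sqrt n).\label{eq:mainH}
\end{align}
In particular, if $m\to\infty$ and $m/n\to0$, then
\begin{align}\label{eq:moderate}
I^\eps_{n,m}(P)=nC+\sqrt{2Vmn}+o(\sqrt{mn}).
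\end{align}
\end{theorem}

As an example, take the binary symmetric channel with crossover probability $0<p<1/2$. Removing a flip by tilting costs $2p<1$, so pinning is not needed. Symmetry and convexity give
\begin{align}
R(\alpha)=\log2+t\log p+(1-t)\log(1-p),\quad
\sqrt t=\Big(\sqrt{p(1-\tfrac\alpha2)}-\sqrt{(1-p)\tfrac\alpha2}\Big)_+.
\end{align}
For this channel, smoothing lowers the rate if and only if the fraction $\alpha=m/n$ is below $2p$.

The proof uses four lemmas. The first two concern the single-letter program. Both use the estimate
\begin{align}\label{eq:close}
\|\Gamma-\Gamma_XW\|_1\le2\sum_xU_X(x)\sqrt{\beta_x}+2\sum_{x,y}Z(x,y)\le4\sqrt\alpha,
\end{align}
valid for pairs of cost at most $\alpha\le1$.

\begin{lemma}\label{lem:R}
The functions $R$ and $-G$ are concave and non-decreasing. We have $R(0)=C$, $R(1)=I_{\max}(W)$ and $G(0)=\min_xH(W_x)$. As $\alpha\to0$,
\begin{align}
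R(\alpha)=C+\sqrt{2V\alpha}+o(\sqrt\alpha),\qquad G(\alpha)=G(0)-O(\sqrt\alpha).
\end{align}
\end{lemma}

\begin{proof}
In both cases a concave function is maximized under a convex constraint. Zero cost means $Z=0$ and $U=U_XW$, which gives the values at $0$. By Jensen's inequality the objective in Eq.~\eqref{eq:R} is at most $\log\sum_y\max_xW(y|x)$. Equality is attained by a suitable $\Gamma$, and the pair $(0,\Gamma)$ has cost one. The estimate for $G$ follows from Eq.~\eqref{eq:close}.

Put $\ell^*=\log(W/Q^*)$ and $d_x=D(W_x\|Q^*)$. Recall that $d_x\le C$, with equality on the support of every capacity-achieving input. The objective equals $\sum\Gamma\ell^*-D(\Gamma_Y\|Q^*)$. With $\psi_x=\sqrt{W_x}$, write
\begin{align}\label{eq:tilt}
\sqrt{U(\cdot|x)}=\sqrt{1-\beta_x}\,\psi_x+\sqrt{\beta_x}\,\chi_x,
\end{align}
where $\chi_x$ is a unit vector orthogonal to $\psi_x$. Then
\begin{align}\label{eq:gain}
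\sum_yU(y|x)\ell^*(x,y)=d_x+2\sqrt{\beta_x}\,\langle\chi_x,\ell^*\psi_x\rangle+O(\beta_x).
\end{align}
The inner product is at most $\sqrt{v_x}$, with equality for $\chi_x=(\ell^*-d_x)\psi_x/\sqrt{v_x}$. For a maximizer, Cauchy--Schwarz gives
\begin{align}
R(\alpha)\le C+\Big(2\alpha\sum_x\Gamma_X(x)v_x\Big)^{1/2}+O(\alpha).
\end{align}
As $\alpha\to0$, every limit point of maximizers has cost zero and value at least $C$. Its input distribution is thus capacity-achieving, which proves the upper bound.

For the lower bound we may assume $V>0$. Take $Z=0$, an input $U_X$ attaining $V$, $\beta_x=\alpha v_x/(2V)$ and the optimal $\chi_x$. For small $\alpha$ the vector in Eq.~\eqref{eq:tilt} is non-negative, and $D(\Gamma_Y\|Q^*)=O(\alpha)$. The value is $C+\sqrt{2V\alpha}-O(\alpha)$.
\end{proof}

\begin{lemma}\label{lem:dual}
There are constants $q_0>0$ and $L$, depending only on $W$, with the following property. Let $\alpha\in(0,1]$, let $(U,Z)$ attain $R(\alpha)$, and put $Q=\Gamma_Y$ and $\ell=\log(W/Q)$. Then $Q\ge q_0$, and $|\ell|\le L$ on $\Omega$. Moreover, there is $\mu\in[0,4L/\sqrt\alpha]$ such that $c:=R(\alpha)-\alpha\mu$ satisfies $\ell\le c+\mu$ on $\Omega$ and, if $\mu>0$,
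\begin{align}\label{eq:dual}
\sum_yW(y|x)\frac{c-\ell(x,y)}{c-\ell(x,y)+2\mu}\ge0\qquad\text{for all }x.
\end{align}
The same holds with $-G$ in place of $R$ and $Q\equiv1$.
\end{lemma}

\begin{proof}
The pairs $(\delta_xW_x,0)$ have cost zero. If $Q$ vanished somewhere, the objective would have derivative $+\infty$ towards one of them. Hence $Q>0$, and first-order optimality gives $\sum\Gamma'\ell\le R(\alpha)$ for every feasible pair $(U',Z')$. In particular $D(W_x\|Q)\le\log|Y|$, so $W(y|x)\log(1/Q(y))\le2\log|Y|$. This provides $q_0$ and $L$. For $-G$ this step is unnecessary, as the objective is already linear.

Thus $(U,Z)$ maximizes the linear function $\sum\Gamma'\ell$ under one convex constraint, which is strictly feasible. There is therefore a multiplier $\mu\ge0$ with
\begin{align}\label{eq:lagrange}
\sum\Gamma'\ell\le c+\mu\cost(U',Z')\qquad\text{for all pairs }(U',Z').
\end{align}
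The pair $(\Gamma_XW,0)$ and Eq.~\eqref{eq:close} give $R(\alpha)-4L\sqrt\alpha\le c$, which bounds $\mu$. Taking a point mass for $Z'$ gives $\ell\le c+\mu$.

Now let $\mu>0$, fix $x$, and put $h=c-\ell(x,\cdot)+2\mu>0$. For $Z'=0$ and $U'$ supported on the input $x$, Eq.~\eqref{eq:lagrange} reads $2\mu(\sum_y\sqrt{U'W_x})^2\le\sum_yU'h$. The choice $U'\propto W_x/h^2$ yields $2\mu\sum_yW_x/h\le1$, which is Eq.~\eqref{eq:dual}.
\end{proof}

The next lemma turns these optimality conditions into a smoothed distribution. Its proof shows that a low-degree polynomial has little weight in the tail of a sum, in the spirit of the range inequalities for weighted polynomials~\cite{ms}.

\begin{lemma}\label{lem:cut}
Let $Y_1,\dots,Y_n$ be independent and finitely valued, let $\mu>0$, and let $u_i$ be real functions of $Y_i$ with
\begin{align}
u_i\ge-\mu\qquad\text{and}\qquad\E\Big[\frac{u_i}{u_i+2\mu}\Big]\ge0.
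\end{align}
Put $\Lambda=-\sum_iu_i$. For $1\le m\le n$ and $\gamma\ge\log2$, let
\begin{align}
a\ge\mu\big(m+2\sqrt{m\gamma}+2\gamma\big)\qquad\text{and}\qquad s=\frac{\sqrt\gamma}{\mu(\sqrt m+2\sqrt\gamma)}.
\end{align}
Then there is a real function $v$ of $(Y_1,\dots,Y_n)$ with $|v|\le2e^{-\gamma}$ such that
\begin{align}\label{eq:f}
f:=\big(1-e^{2s(\Lambda-a)}\big)_+(1+v)
\end{align}
satisfies $\E[fF]=\E[F]$ for all $F$ of degree at most $m$.
\end{lemma}

\begin{proof}
We work with the norm
\begin{align}
\|F\|_*:=\max\Big|\E\Big[F\prod_iz_i(Y_i)\Big]\Big|,
\end{align}
where the $z_i$ are complex functions with $|z_i|\le1$. It satisfies $|\E F|\le\|F\|_*\le\E|F|$ and is invariant under multiplication by $e^{\mathrm it\Lambda}$ for real $t$. Put $r=\sqrt{1-2s\mu}\in(0,1)$. We claim that
\begin{align}\label{eq:claim}
\|e^{s\Lambda}F\|_*\le r^{-m}\|F\|_*\qquad\text{for all $F$ of degree at most $m$.}
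\end{align}

For $|w|<1$ and $|\theta|\le1$, consider
\begin{align}
\varphi(\zeta)=\frac{w+\theta b(\zeta)}{1+\bar w\theta b(\zeta)},\qquad b(\zeta)=\frac{r-\zeta}{1-r\zeta}.
\end{align}
This is an analytic map of the unit disc into itself with $\varphi(r)=w$. As $\theta$ varies, $\varphi(0)$ fills the closed disc with
\begin{align}
\text{centre }\frac{(1-r^2)w}{1-r^2|w|^2}\qquad\text{and radius }\frac{r(1-|w|^2)}{1-r^2|w|^2}.
\end{align}
The radius minus the modulus of the centre is $(r-|w|)/(1-r|w|)$, which decreases with $|w|$.

Fix the $z_i$, and apply this to $w=re^{-su_i(y)}z_i(y)$ for every $i$ and $y$. This is allowed because $re^{s\mu}<1$. With $u=u_i(y)$ we get
\begin{align}
\frac{r-|w|}{1-r|w|}\ge\frac{r-re^{-su}}{1-r^2e^{-su}}=r\,\frac{e^{su}-1}{e^{su}-1+2s\mu}\ge r\,\frac u{u+2\mu},
\end{align}
where the last step uses $e^{su}-1\ge su\ge-s\mu$. A Minkowski average of discs is the disc with the average centre and the average radius. By hypothesis, the average of our discs over $Y_i$ therefore contains the origin. So we can choose the maps $\varphi_{i,y}$ such that $\E[\varphi_{i,Y_i}(0)]=0$ for every $i$.

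The analytic function
\begin{align}
\Phi(\zeta):=\E\Big[F\prod_i\varphi_{i,Y_i}(\zeta)\Big]
\end{align}
is bounded by $\|F\|_*$ on the unit disc. A term of $F$ that depends only on the coordinates in $S$ contributes the factor $\prod_{i\notin S}\E[\varphi_{i,Y_i}(\zeta)]$. Hence $\Phi$ vanishes to order at least $n-m$ at the origin, and the Schwarz lemma gives $|\Phi(r)|\le r^{n-m}\|F\|_*$. Since $\Phi(r)=r^n\E[Fe^{s\Lambda}\prod_iz_i]$, this proves Eq.~\eqref{eq:claim}.

Next, the Fourier transform of the Cauchy density gives
\begin{align}
g:=\min\{1,e^{2s(\Lambda-a)}\}=e^{s(\Lambda-a)}e^{-s|\Lambda-a|}=\int_{\mathbb R}e^{(s+\mathrm it)(\Lambda-a)}\frac{s\,\mathrm dt}{\pi(s^2+t^2)}.
\end{align}
Thus $\|gF\|_*\le e^{-sa}(1-2s\mu)^{-m/2}\|F\|_*$. The prefactor is the Chernoff bound for a chi-squared variable, and we estimate it as in~\cite{lm}. For $x=s\mu$ we have $-\frac12\log(1-2x)\le x+x^2/(1-2x)$ and $mx/(1-2x)=\sqrt{m\gamma}$. The logarithm of the prefactor is therefore at most $-x(\sqrt{m\gamma}+2\gamma)=-\gamma$. By the triangle inequality $\|(1-g)F\|_*\ge\frac12\|F\|_*$, and so
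\begin{align}
|\E[gF]|\le e^{-\gamma}\|F\|_*\le2e^{-\gamma}\,\E|(1-g)F|.
\end{align}
The map $(1-g)F\mapsto\E[gF]$ is thus a well-defined linear functional of norm at most $2e^{-\gamma}$ on a subspace of real $L^1$. By the Hahn--Banach theorem there is $v$ with $|v|\le2e^{-\gamma}$ and $\E[v(1-g)F]=\E[gF]$. Then $f=(1-g)(1+v)$ satisfies $\E[fF]=\E[F]$.
\end{proof}

For the converse we need a low-degree weight that imitates a product tilt.

\begin{lemma}\label{lem:filter}
Let $P=\prod_{i=1}^kP_i$ and $U=\prod_{i=1}^kU_i$ be distributions on a finite product set with $U\ll P$. Put $\beta=\sum_i\big(1-(\sum_y\sqrt{P_i(y)U_i(y)})^2\big)$. There is a real function $K$ of degree at most $\beta+3\sqrt\beta+6$ with $\E_P[K^2]=1$ such that, for every $h=\sum_ih_i(Y_i)$ with $|h_i|\le1$,
\begin{align}
\E_P\big[K^2(h-\E_Uh)\big]=O(\sqrt k),\qquad\E_P\big[K^2(h-\E_Uh)^2\big]=O\big(k\sqrt{\beta+1}\big).
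\end{align}
The constants are absolute.
\end{lemma}

\begin{proof}
Consider the unit vectors $\psi_i=\sqrt{P_i}$ and $\xi=\sqrt U$ in the $\ell^2$ spaces of the supports of $P_i$ and $P$. Let $N_i=1-|\psi_i\rangle\langle\psi_i|$, and let $\Pi_j$ be the spectral projectors of $N=\sum_iN_i$. In the state $\xi$, the observable $N$ has mean $\beta$ and variance at most $\beta$.

Put $b=\lceil\sqrt\beta\rceil+1$. Among the $b$ consecutive integers starting at $\lceil\beta\rceil+2b$, there is a $j$ with $\|\Pi_j\xi\|^2+\|\Pi_{j+1}\xi\|^2\le2/b$. It satisfies $j\le\beta+3\sqrt\beta+6$ and $j+1=O(b^2)$. For $\Pi=\Pi_0+\dots+\Pi_j$, Chebyshev's inequality gives $\|\Pi\xi\|^2\ge3/4$. We define $K$ by $K\sqrt P=\Pi\xi/\|\Pi\xi\|$. It has degree at most $j$.

Multiplication by $h'=h-\E_Uh$ changes $N$ by at most one. For unit vectors $\omega$ and $\omega'$ in the ranges of $\Pi_j$ and $\Pi_{j+1}$,
\begin{align}
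|\langle\omega',h'\omega\rangle|=\Big|\sum_i\langle N_i\omega',h_i(1-N_i)\omega\rangle\Big|\le\sum_i\|N_i\omega'\|\le\sqrt{k(j+1)}.
\end{align}
Now write $h'\Pi\xi=\Pi h'\xi+\Delta$ with $\Delta=(\Pi_{j+1}h'\Pi_j-\Pi_jh'\Pi_{j+1})\xi$. We have
\begin{align}
\|h'\xi\|^2\le k,\qquad\|\Delta\|^2\le\frac{2k(j+1)}b,\qquad|\langle\Pi\xi,\Delta\rangle|\le\frac{\sqrt{k(j+1)}}b.
\end{align}
Hence $\langle\Pi\xi,h'\Pi\xi\rangle=O(\sqrt k)$ and $\|h'\Pi\xi\|^2=O(kb)$, as claimed.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:classical}]
Eq.~\eqref{eq:moderate} follows from Eq.~\eqref{eq:main} and Lem.~\ref{lem:R}. We treat the two directions of Eq.~\eqref{eq:main} and then the min-entropy.
\begin{itemize}
\item For the upper bound, take $Q$, $\ell$, $c$ and $\mu$ from Lem.~\ref{lem:dual} with $\alpha=m/n$. If $\mu=0$, then $W^{\times n}\le e^{nR(\alpha)}Q^{\times n}$ and we take $\tilde W=W^{\times n}$. Otherwise, for each $x^n$ apply Lem.~\ref{lem:cut} with $Y_i\sim W_{x_i}$, $u_i=c-\ell(x_i,Y_i)$, $\gamma=\log(4/\eps)$ and the least allowed $a$. Set
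\begin{align}\label{eq:Wtilde}
\tilde W(y^n|x^n):=f_{x^n}(y^n)\,W^{\times n}(y^n|x^n).
\end{align}
This is an $m$-exact channel. Since $0\le f\le1+\eps/2$, it is within $\eps$ of $W^{\times n}$ in total variation on every input. Since $f$ vanishes unless $\sum_i\ell(x_i,y_i)<nc+a$, we have $\tilde W\le2e^{nc+a}Q^{\times n}$. Finally, $\mu\le4L\sqrt{n/m}$ gives
\begin{align}
nc+a=nR(\alpha)+2\mu(\sqrt{m\gamma}+\gamma)=nR(\alpha)+O(\sqrt n).
\end{align}

\item For the lower bound, put $m'=m-5\sqrt m-14$. If $m'<m/2$, then $m$ is bounded by an absolute constant, and Lems.~\ref{lem:linear} and~\ref{lem:R} suffice. Otherwise, concavity and Lem.~\ref{lem:R} give
\begin{align}
R(m/n)-R(m'/n)\le\frac{m-m'}m\big(R(m/n)-R(0)\big)=O(n^{-1/2}).
\end{align}
We may therefore aim for $nR(m'/n)$. Take $U$, $Z$, $Q$ and $\ell$ from Lem.~\ref{lem:dual} with $\alpha=m'/n$.

Let $\tilde W\le\lambda Q_n$ be $m$-exact, where $Q_n$ is a distribution. After averaging over simultaneous permutations of inputs and outputs, $Q_n$ is permutation invariant. If $y^n$ has type $\hat Q$, then $Q_n(y^n)\le(n+1)^{|Y|}e^{-nH(\hat Q)}$. Since $D(\hat Q\|Q)\le\sum_y(\hat Q(y)-Q(y))^2/q_0$, this gives
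\begin{align}\label{eq:types}
\log\frac{W^{\times n}(y^n|x^n)}{Q_n(y^n)}\ge\sum_i\ell(x_i,y_i)-\frac n{q_0}\sum_y\big(\hat Q(y)-Q(y)\big)^2-|Y|\log(n+1).
\end{align}
The right-hand side has degree at most two in $y^n$.

We now choose $x^n$. For each $(x,y)$, we give $\lfloor nZ(x,y)\rfloor$ positions the input $x$ and \emph{pin} their output to $y$. For each $x$, we give $\lfloor nU_X(x)\rfloor$ positions the input $x$ and the target distribution $U(\cdot|x)$. The remaining $O(1)$ positions get any input $x$ and the target $W_x$. Apply Lem.~\ref{lem:filter} to the unpinned positions, with $P_i=W_{x_i}$ and these targets. With $y_i^*$ denoting the pinned values, define
\begin{align}
F:=K^2\prod_{i\text{ pinned}}\frac{1\{y_i=y_i^*\}}{W(y_i^*|x_i)}\ge0.
\end{align}
The cost constraint says that $2\beta$ plus the number of pinned positions is at most $m'$. So $F$ has degree at most $m'+6\sqrt{m/2}+12\le m-2$.

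It follows that $\nu=F\,W^{\times n}(\cdot|x^n)$ and $\tilde\nu=F\,\tilde W(\cdot|x^n)$ are probability distributions that agree on functions of degree at most two. Also $\tilde\nu\ll\nu$, because $\tilde W$ is $1$-exact. Hence
\begin{align}\label{eq:gibbs}
0\le D(\tilde\nu\|\nu)=\E_{\tilde\nu}\Big[\log\frac{\tilde W}{W^{\times n}}\Big]\le\log\lambda-\E_{\tilde\nu}\Big[\log\frac{W^{\times n}}{Q_n}\Big].
\end{align}
Insert Eq.~\eqref{eq:types} and replace $\tilde\nu$ by $\nu$. Under the targets and pins, $\sum_i\ell(x_i,y_i)$ has mean $nR(m'/n)+O(1)$, and $n\hat Q(y)$ has mean $nQ(y)+O(1)$. Lem.~\ref{lem:filter} therefore gives
\begin{align}
\log\lambda\ge nR(m'/n)-O(\sqrt n)-O(\sqrt m)-O(\log(n+1)).
\end{align}

\item For Eq.~\eqref{eq:mainH}, repeat both arguments with $-G$ in place of $R$ and with $Q\equiv1$ and $Q_n\equiv1$. The left-hand side of Eq.~\eqref{eq:types} is then exactly $\sum_i\ell(x_i,y_i)$. For bounded $m$, use Eq.~\eqref{eq:gibbs} with $F=1$ and a constant input that attains $G(0)$.\qedhere
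\end{itemize}
\end{proof}

\subsection{Quantum setting}

Lem.~\ref{lem:extreme} shows that the capacity is not always attainable for quantum states, even when $m=1$. For states of full rank it is attainable for all $1\le m=o(n)$.

\begin{theorem}\label{thm:quantum}
Let $\rho_{AB}$ have full rank, let $\cN$ be its channel, and let $\eps\in(0,1]$. Let $\phi$ be any maximizer in Eq.~\eqref{eq:cap}, and let $V$ be the variance of $\log\tau_{AB}-\log(\phi_A\otimes\tau_B)$ in the state $\tau$. Then, uniformly in $1\le m\le n$ and with $\kappa=m\log(en/m)$,
\begin{align}\label{eq:quantum}
\sqrt{2Vmn}-O(\sqrt n+\kappa)\le I^\eps_{n,m}(\rho)-nC(\cN)\le O(\sqrt{n\kappa}).
\end{align}
If $C(\cN)<I_{\max}(\cN)$ and $m=m(n)\ge1$, then $\frac1nI^\eps_{n,m}(\rho)\to C(\cN)$ if and only if $m=o(n)$.
\end{theorem}

\begin{proof}
The upper bound is attained by the protocol of Thm.~\ref{thm:qsim} below. Together with Lem.~\ref{lem:linear} it gives the last statement. For the lower bound, Lem.~\ref{lem:linear} lets us assume that $V>0$, that $m/n$ is below a small constant, and that $m'=m-5\sqrt m-14\ge m/2$.

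Let $\tilde J\le\lambda1\otimes\sigma_{B^n}$ be the Choi operator of an $m$-exact channel, where $\sigma$ is a state. Conjugating with $(\phi^{1/2})^{\otimes n}$ gives a state $\omega\le\lambda\Theta$ with $\Theta=\phi^{\otimes n}\otimes\sigma$. Its marginal on any $m$ pairs is $\tau^{\otimes m}$. We restrict $A$ to the support of $\phi$, so that $\tau$ has full rank.

Let $\ell=\log\tau-\log(\phi\otimes\tau_B)$, and let $P$ be the distribution obtained by measuring $\tau$ in an eigenbasis of $\ell$. Tilt $P$ as in Eq.~\eqref{eq:tilt}, in the optimal direction and with infidelity $m'/(2n)$. By Eq.~\eqref{eq:gain}, this raises the mean of $\ell$ by $\sqrt{2Vm'/n}-O(m/n)$. Lem.~\ref{lem:filter} provides a function $K$ whose square has degree at most $m-2$. We regard $K$ as an operator that is diagonal in the product eigenbasis. Then $\omega'=K\omega K$ is a state, and
\begin{align}\label{eq:qmean}
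\tr\Big[\omega'\sum_i\ell_i\Big]=\E_{P^{\times n}}\Big[K^2\sum_i\ell_i\Big]\ge nC(\cN)+\sqrt{2Vmn}-O(\sqrt n+m).
\end{align}

Choose a real orthonormal basis of $L^2(P)$ that contains the constant function, and expand $K=\sum_jk_j\chi_j$ in the product basis. There are $e^{O(\kappa)}$ terms, and $\sum_jk_j^2=1$. Each $\chi_j$ has operator norm $e^{O(m)}$ and acts on a set $S_j$ of at most $m$ pairs. The operator Cauchy--Schwarz inequality and $\sigma\le|B|^{|S|}1_{B_S}\otimes\sigma_{B_{S^c}}$ give
\begin{align}
K\Theta K\le\sum_j\chi_j\Theta\chi_j\le e^{O(m)}\,\phi^{\otimes n}\otimes\sum_j1_{B_{S_j}}\otimes\sigma_{B_{S_j^c}}.
\end{align}
Thus $\omega'\le\lambda e^{O(\kappa)}\phi^{\otimes n}\otimes\sigma'$ for some state $\sigma'$. We conclude that
\begin{align}
\log\lambda+O(\kappa)&\ge D(\omega'\|\phi^{\otimes n}\otimes\sigma')\notag\\
&=\tr\Big[\omega'\sum_i\ell_i\Big]+D(\omega'\|\tau^{\otimes n})-D(\omega'_{B^n}\|\tau_B^{\otimes n})+D(\omega'_{B^n}\|\sigma').
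\end{align}
By data processing, the last three terms have a non-negative sum. Eq.~\eqref{eq:qmean} completes the proof.
\end{proof}

For one class of quantum channels we obtain the entire curve, with no rank assumption. A \emph{Weyl channel} in dimension $d$ applies the generalized Pauli operator with label $g\in\mathbb Z_d^2$ with probability $p(g)$. Depolarizing and Pauli dephasing channels are examples. We write $G_p$ for the function $G$ of the classical channel with one input letter and output distribution $p$.

\begin{corollary}\label{cor:weyl}
If the channel of $\rho$ is a Weyl channel and $\eps\in(0,1]$, then uniformly in $1\le m\le n$,
\begin{align}\label{eq:weyl}
I^\eps_{n,m}(\rho)=n\big(2\log d-G_p(m/n)\big)+O(\sqrt n).
\end{align}
\end{corollary}

\begin{proof}
Let $\tilde J\le1\otimes\Sigma$ belong to an $m$-exact channel. Measuring $\tilde J/d^n$ in the product Bell basis gives a distribution $\tilde p\le d^{-2n}\tr\Sigma$ with the $m$-fold marginals of $p^{\times n}$. Conversely, any $\tilde p$ with these marginals defines an $m$-exact mixture of products of Pauli operators. Its max-information is at most $\log(d^{2n}\max\tilde p)$, and its diamond distance from $\cN^{\otimes n}$ is at most $\|\tilde p-p^{\times n}\|_1$. Now apply Eq.~\eqref{eq:mainH}, with radius $1$ for the lower bound and $\eps$ for the upper bound.
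\end{proof}

\section{Operational examples}\label{sec:op}

\subsection{Overview}

Alice receives the input of $\cN^{\otimes n}$ and sends one of $N$ classical messages to Bob, who produces the output. They may share any entangled state. We require the implemented channel $\tilde\cN$ to be $m$-exact and to satisfy $\frac12\|\tilde\cN-\cN^{\otimes n}\|_\diamond\le\eps$. Let $L^\eps_{n,m}(\cN)$ be the least possible $\log N$. The message length is bounded in the worst case, and a single protocol must serve all sets of $m$ outputs.

The usual converse applies~\cite{bcr,abjt}. Let $\theta$ be Bob's marginal of the shared state and $\mathcal B_j$ his decoder for the message $j$. Alice's instrument induces completely positive maps from her input to Bob's share, and these sum to $\theta\tr(\cdot)$. Hence $\tilde J\le1\otimes\sum_j\mathcal B_j(\theta)$, and
\begin{align}\label{eq:opconverse}
L^\eps_{n,m}(\cN)\ge I^\eps_{n,m}(\rho)
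\end{align}
for every state $\rho$ with channel $\cN$. In the other direction, a standard protocol applied to a smoothed channel adds a small error of its own. We have to remove this error from the marginals.

\subsection{Classical channel simulation}

\begin{theorem}\label{thm:csim}
For every classical channel $W$ and $\eps\in(0,1]$, uniformly in $1\le m\le n$,
\begin{align}
L^\eps_{n,m}(W)=nR(m/n)+O(\sqrt n).
\end{align}
Shared randomness suffices to attain this cost.
\end{theorem}

\begin{proof}
The lower bound is Eq.~\eqref{eq:opconverse} with Thm.~\ref{thm:classical}. For the upper bound, take the channel $\tilde W$ from the proof of that theorem. We first arrange that its non-zero entries are at least $e^{-O(n)}$. This is clear if $\mu=0$. Otherwise, $\Lambda$ takes at most $|\Omega|^n$ values as $(x^n,y^n)$ varies. By increasing $a$ by at most one, we can keep it at distance at least $|\Omega|^{-n}/4$ from all of them. Since $1/s=O(\sqrt n)$ and $|v|\le1/2$, Eqs.~\eqref{eq:f} and~\eqref{eq:Wtilde} give the required bound.

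By Lem.~\ref{lem:exact} in the appendix, $\tilde W$ is then a mixture of deterministic channels with at most $\exp(nR(m/n)+O(\sqrt n))$ distinct outputs each. The shared randomness selects one of them, and Alice sends the index of its output.
\end{proof}

\subsection{Quantum channel simulation}

\begin{theorem}\label{thm:qsim}
Let $\eps\in(0,1]$ and $1\le m\le n$. If the Choi operator of $\cN$ has full rank, then
\begin{align}\label{eq:qsim}
nC(\cN)\le L^\eps_{n,m}(\cN)\le nC(\cN)+O\Big(\sqrt{mn\log\tfrac{en}m}\Big),
\end{align}
and the lower bound in Eq.~\eqref{eq:quantum} holds for $L^\eps_{n,m}(\cN)$ as well. If $\cN$ is a Weyl channel, then $L^\eps_{n,m}(\cN)$ is given by the right-hand side of Eq.~\eqref{eq:weyl}.
\end{theorem}

The protocol simulates a slightly less noisy channel and lets Bob add correlated noise. On a rare event this noise erases all outputs, and that event is used to cancel the simulation error in the marginals. Repairing marginals by mixing in one correction for each small set follows Alon, Goldreich and Mansour~\cite{agm}.

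\begin{proof}
The lower bounds follow from Eq.~\eqref{eq:opconverse}, Lem.~\ref{lem:linear} and the lower bounds in Sec.~\ref{sec:rel}.

Suppose that $J$ has full rank. Let $\pi=1_B/|B|$, and let $\cR$ and $\cD$ be the channels that replace a state of $A$ and of $B$, respectively, by $\pi$. Put $p=m/n$. If $p$ is below a constant that depends on $\cN$, then
\begin{align}
\cN=(1-p)\cN_0+p\cR
\end{align}
for a channel $\cN_0$. For larger $p$, teleporting all outputs already meets the bound in Eq.~\eqref{eq:qsim}. Since $\|\cN-\cN_0\|_\diamond\le2p$, Fannes' inequality gives $nC(\cN_0)\le nC(\cN)+O(\kappa)$.

We first construct Bob's noise. Let $\nu_0$ be the i.i.d.\ Bernoulli$(p)$ distribution on $\{0,1\}^n$. The point mass $\delta_{\mathbf1}$ at the all-ones string has density $\prod_iz_i/p$ with respect to $\nu_0$. The orthogonal projection of this density onto degree at most $m$ is
\begin{align}
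k(z)=\sum_{|S|\le m}\prod_{i\in S}\Big(\frac{z_i}p-1\Big),\qquad|k|\le e^\kappa p^{-m}\le e^{2\kappa}.
\end{align}
Put $\eta=\eps e^{-2\kappa}/4$ and $\nu=(1-\eta k)\nu_0$. This is a non-negative measure of mass $1-\eta$ with $\|\nu-\nu_0\|_1\le\eps/4$. Moreover, $\nu+\eta\delta_{\mathbf1}$ has the $m$-fold marginals of $\nu_0$. Let $\cD_z$ apply $\cD$ to the outputs with $z_i=1$, and set $\cD_\nu=\sum_z\nu(z)\cD_z$. Then
\begin{align}\label{eq:ideal}
\cD_\nu\circ\cN_0^{\otimes n}+\eta\cR^{\otimes n}
\end{align}
is an $m$-exact channel.

Let $M\le e^\kappa$ be the number of sets with $|S|\le m$, and put
\begin{align}
\delta=\frac\eta{M(2|B|^2)^m}=e^{-O(\kappa)}.
\end{align}
By Lem.~\ref{lem:qrst}, a channel $\cM$ with $\|\cM-\cN_0^{\otimes n}\|_\diamond\le\delta$ can be implemented at cost $nC(\cN_0)+O(\sqrt{n\kappa})$. We decompose the error $\cE=\cD_\nu\circ(\cN_0^{\otimes n}-\cM)$ as
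\begin{align}
\cE=\sum_S\cE_S\otimes\pi^{\otimes S^c},\qquad\cE_S:=(\mathrm{id}-\cD)^{\otimes S}\circ\tr_{B_{S^c}}\circ\,\cE.
\end{align}
Here $\cE_\emptyset=0$, and tracing out any output in $S$ annihilates $\cE_S$. The terms with $|S|>m$ are therefore invisible on any $m$ outputs.

For $|S|\le m$ we have $\|\cE_S\|_\diamond\le2^m\delta$. By Lem.~\ref{lem:choi}, the Choi operator of $\cE_S$ has operator norm at most $(2|B|)^m\delta$. Our choice of $\delta$ thus makes
\begin{align}
\cC_S:=\pi^{\otimes S}\tr(\cdot)+\frac M\eta\cE_S
\end{align}
a channel from $A^n$ to $B_S$.

The parties now use shared randomness to choose between two branches.
\begin{itemize}
\item With probability $1-\eta$ they implement $\cM$. Bob then applies $\cD_z$, with $z$ drawn from $\nu/(1-\eta)$.
\item With probability $\eta$ they pick one of the $M$ sets $S$ uniformly. Alice applies $\cC_S$ and teleports $B_S$, at cost at most $2m\log|B|$. Bob prepares $\pi$ on the other outputs.
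\end{itemize}
Both branches meet the bound in Eq.~\eqref{eq:qsim}. The implemented channel is
\begin{align}
\tilde\cN&=\cD_\nu\circ\cM+\frac\eta M\sum_{|S|\le m}\cC_S\otimes\pi^{\otimes S^c}\\
&=\cD_\nu\circ\cN_0^{\otimes n}+\eta\cR^{\otimes n}-\sum_{|S|>m}\cE_S\otimes\pi^{\otimes S^c}.
\end{align}
The first line gives $\|\tilde\cN-\cN^{\otimes n}\|_\diamond\le\delta+\eps/4+\eta\le\eps$. The second line and Eq.~\eqref{eq:ideal} show that $\tilde\cN$ is $m$-exact.

For a Weyl channel with error distribution $p(g)$, Alice teleports her inputs. She sends her uniformly distributed Bell outcomes through the protocol of Thm.~\ref{thm:csim} for $W(y|x)=p(y-x)$. After Bob's corrections, the Pauli errors are independent of the input. Their distribution is $\eps$-close to $p^{\times n}$ and has the same $m$-fold marginals. It remains to see that $R\le2\log d-G_p$ for this $W$. Indeed, $H(\Gamma_Y)\le2\log d$, and by convexity the cost of $(U,Z)$ does not increase under the map $(x,y)\mapsto y-x$.
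\end{proof}

\section{Outlook}

For classical distributions and for Weyl channels, the rate is now known for every $m$. For general quantum channels of full Choi rank we have only located the threshold $m=o(n)$ and bounded the excess cost. We do not know the analogue of the curve $R$, or whether the logarithm in Eq.~\eqref{eq:qsim} is necessary. We also do not claim that the coefficient $\sqrt{2V}$ in Eq.~\eqref{eq:quantum} is optimal for non-commuting states.

For general channels with a singular Choi operator, our results do not determine the rate even at $m=1$. It equals the capacity for classical and Weyl channels and the max-information for extreme channels. Finally, for bounded $m$ the coefficient of $\sqrt n$ in Thm.~\ref{thm:classical} remains to be found.

\appendix

\section{Auxiliary lemmas}

The first lemma uses rejection sampling~\cite{hjmr} and removes its error by a convexity argument.

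\begin{lemma}\label{lem:exact}
Let $\tilde W$ be a classical channel with $k$ inputs, and let $\tilde W(y|x)\le\lambda Q(y)$ for a distribution $Q$. Suppose that all non-zero entries of $\tilde W$ are at least $\theta\in(0,1/2]$. Then $\tilde W$ is a mixture of deterministic channels with at most $N=\lceil2\lambda\log(k/\theta)\rceil$ distinct outputs each.
\end{lemma}

\begin{proof}
Let $\mathfrak C$ be the set of channels that vanish wherever $\tilde W$ does. Let $\mathfrak C_N$ be the convex hull of its deterministic members with at most $N$ distinct outputs, and put $\mathfrak D=\theta(\mathfrak C-\mathfrak C)$. Every $W'\in\tilde W+\mathfrak D$ lies in $\mathfrak C$ and satisfies $W'\le2\tilde W\le2\lambda Q$.

Draw an infinite i.i.d.\ sequence from $Q$. For each input $x$, accept a sample $y$ with probability $W'(y|x)/(2\lambda Q(y))$, and map $x$ to the first accepted sample. This gives a random deterministic member of $\mathfrak C$ with mean $W'$. Except with probability at most $ke^{-N/(2\lambda)}\le\theta$, every input accepts one of the first $N$ samples. Hence $W'\in\mathfrak C_N+\mathfrak D$.

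We have shown that $\tilde W+\mathfrak D\subseteq\mathfrak C_N+\mathfrak D$. All these sets are compact and convex, so comparing their support functions gives $\tilde W\in\mathfrak C_N$.
\end{proof}

\begin{lemma}[Consequence of Thm.~2 in~\cite{liyao}]\label{lem:qrst}
Let $\cN$ be any channel from $A$ to $B$, let $b>0$, and let $\log(en)\le\kappa\le n$. Then $\cN^{\otimes n}$ has an entanglement-assisted simulation with diamond-norm error at most $e^{-b\kappa}$ and cost $nC(\cN)+O(\sqrt{n\kappa})$. The constant depends only on $b$ and $d=\max\{|A|,|B|\}$.
\end{lemma}

\begin{proof}
The cited theorem states that, for every $s\in(0,1]$, a simulation of cost $nr$ can achieve a worst-case purified distance of at most
\begin{align}
\sqrt{s^{-1}(n+1)^{(1+s)(d+1)^2}}\;\exp\Big(-\frac{ns}2\big(r-I_{1+s}(\cN)\big)\Big).
\end{align}
Here $I_{1+s}(\cN)=\max_\phi\min_\sigma\tilde D_{1+s}(\tau\|\tau_A\otimes\sigma_B)$, with $\tau$ as in Eq.~\eqref{eq:cap} and $\tilde D$ the sandwiched R\'enyi divergence. The diamond-norm error is at most twice the purified distance.

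The sandwiched divergence is at most the Petz divergence. By~\cite[Lem.~8]{tcr}, the Petz divergence of order $1+s$ between two states $\tau$ and $\omega$ is at most $D(\tau\|\omega)+c_0s$ for $s\le s_0$. The constants depend only on an upper bound for $\tr\tau^{3/2}\omega^{-1/2}$. For $\omega=\tau_A\otimes\tau_B$ this trace is at most $d$, by Cauchy--Schwarz and $\tau^{3/2}\le\tau$. Thus $I_{1+s}(\cN)\le C(\cN)+c_0s$, and the choice $s=s_0\sqrt{\kappa/n}$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:choi}
The Choi operator $J$ of a Hermiticity-preserving map $\cE$ with output system $B$ satisfies $\|J\|_\infty\le|B|\,\|\cE\|_\diamond$.
\end{lemma}

\begin{proof}
Every unit vector on $AB$ has the form $(X\otimes1)|\Psi\rangle$, where $|\Psi\rangle=\sum_i|ii\rangle$ lives on two copies of $B$ and $\tr X^\dagger X=1$. The operator $(X^\dagger\otimes1)J(X\otimes1)$ is the image of a pure state under $\mathrm{id}\otimes\cE$. Its expectation in $|\Psi\rangle$ therefore has modulus at most $|B|\,\|\cE\|_\diamond$.
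\end{proof}

\end{document}
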